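# Exact Limits of Skeleton Selection from an Inexact Singular Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several algorithms for interpolative decomposition choose their skeleton columns from an estimate of the leading right singular subspace. Armstrong, Buzali, and Damle bound the quality of such a skeleton in terms of the principal angle, or the row-wise distance, between the estimate and the true subspace. We determine how far guarantees of this kind can be improved. Suppose that a selection rule sees only a $k$-dimensional estimate, accurate to an angle $\theta<\pi/2$, and chooses at most $mk$ of the $n$ columns. We show that its best possible worst-case probability of obtaining a full-rank skeleton tends to $(1-\sin^{2m}\theta)^k$ as $n\to\infty$, and we give the exact limit for every other column budget. Repeated volume sampling achieves this probability for every $n$. After an arbitrarily small fixed loss in probability, its Frobenius error is within a factor of optimal that is independent of $n$ and of the singular values, and polynomial in $k$ for fixed $m$. For errors of size $\mu$ in the row-wise distance, with exactly $k$ columns and $n$ a multiple of $k+1$, the optimal failure probability is asymptotic to $n\mu^2$ when $1/k\ll n\mu^2\ll1$.

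## 1. Introduction

An interpolative decomposition approximates a real matrix $A$ with $n$ columns using a small set $J$ of those columns, called the skeleton. Its error is

$$E=A-A_{:,J}(A_{:,J})^\dagger A .$$

For a target rank $k$, the benchmark is the error $\|\Sigma_\perp\|$ of the truncated singular value decomposition. The two errors are linked by the span $\mathcal V_k$ of the leading $k$ right singular vectors. Define an angle $\varphi_{\max}\in[0,\pi/2]$ by

$$\cos\varphi_{\max}=\min\{\|x_J\|_2:\ x\in\mathcal V_k,\ \|x\|_2=1\}.$$

Then $\|E\|_2\le\|\Sigma_\perp\|_2\sec\varphi_{\max}$ [1, 12]. We say that $J$ is *full rank* if $\varphi_{\max}<\pi/2$. The Golub-Klema-Stewart algorithm [10] keeps $\varphi_{\max}$ small by pivoting on a basis of $\mathcal V_k$.

In practice the pivoting is applied to an estimate $\widehat{\mathcal V}_k$, which may come from a sketch, a low-precision computation, or a nearby problem. Armstrong, Buzali, and Damle [1] study the randomized Golub-Klema-Stewart algorithm (RGKS), whose estimate comes from a randomized SVD. Their analysis rests on the inequality

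$$\varphi_{\max}\le\widehat\varphi_{\max}+\theta_{\max}.\tag{1.1}$$

Here $\widehat\varphi_{\max}$ is the angle computed from the estimate, and $\theta_{\max}$ is the largest principal angle between the two subspaces. With the usual pivoting guarantees [4, 11], (1.1) is informative only for $\theta_{\max}\lesssim(k(n-k))^{-1/2}$. The experiments in [1] show good performance at much larger angles, and its authors offer a row-wise perturbation bound as a partial explanation.

This paper asks how much subspace error any method of choosing $J$ from $\widehat{\mathcal V}_k$ can tolerate. We allow the method to be randomized and to select more than $k$ columns. For large $n$, the answer has a closed form.

### 1.1. Main Contributions

A *selection rule with budget $s$* takes $\widehat{\mathcal V}_k$ as its only input and returns a possibly random set of at most $s$ indices. For $s\ge k$, let $h_1,\dots,h_k$ be integers that sum to $s$ and differ from one another by at most one, and define

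$$p^*(k,s,\theta)=\prod_{i=1}^k\left(1-\sin^{2h_i}\theta\right).$$

The following statement combines Theorems 4.2 and 5.3.

**Theorem 1.1.** *Let $1\le k\le s$, $k<n$, and $0\le\theta<\pi/2$.*

1. *For every selection rule with budget $s$, there are subspaces $\mathcal V_k,\widehat{\mathcal V}_k$ with $\theta_{\max}\le\theta$ for which*
$$\mathbb P(J\text{ is full rank})\le p^*(k,s,\theta)+\frac{s^2}{\lfloor n/k\rfloor}.$$

2. *Repeated volume sampling (Algorithm 3.1) returns a full-rank skeleton with probability at least $p^*(k,s,\theta)$ whenever $\theta_{\max}\le\theta$. Moreover, let $0<\delta<1$, $m=\lceil s/k\rceil$, and $K=(8mk^2/\delta)^m$. With probability at least $p^*(k,s,\theta)-\delta$,*
$$\sec\varphi_{\max}\le K\sqrt n\qquad\text{and}\qquad\|E\|_F\le\|\Sigma_\perp\|_F\sqrt{1+sK^2}.$$

The tolerable angle is therefore of order $k^{-1/2}$ with $k$ columns, $k^{-1/4}$ with $2k$ columns, and $k^{-1/6}$ with $3k$ columns, however large $n$ is. For a deterministic rule with a fixed budget, it tends to zero as $n$ grows (Proposition 4.1). The error bound also has no additive term involving $\sigma_1(A)\sin\theta$. An inaccurate estimate lowers the probability of success, but it does not put a floor on the error.

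Two further results complement Theorem 1.1. For fixed $\theta\in(0,\pi/2)$, about four times the minimal budget gives a Frobenius error ratio independent of both $k$ and $n$ (Theorem 5.4). Theorem 4.3 identifies the tolerable row-wise error when $s=k$.

The main tool is Theorem 5.1. If $J$ is volume sampled from one subspace, then the rank lost by restricting a second subspace to $J$ is stochastically dominated by a sum of independent Bernoulli variables. Their means are the squared sines of the principal angles.

Our lower bounds use adversarial pairs of subspaces. They limit every analysis that, like (1.1), uses only a distance between the two subspaces. They do not assert that the randomized SVD produces such pairs.

## 2. Background and Notation

Throughout, $k<n$ and $\sigma_k(A)>\sigma_{k+1}(A)$. Let $V,\widehat V\in\mathbb R^{n\times k}$ be any orthonormal bases of $\mathcal V_k,\widehat{\mathcal V}_k$, and let $P,\widehat P$ be the orthogonal projectors onto these subspaces. Their principal angles are $\theta_1,\dots,\theta_k$. We put $R=A(I-P)$, so that $\|R\|_F=\|\Sigma_\perp\|_F$.

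The matrix $S_J$ restricts a vector to the indices in $J$, and $V_J=S_JV$. The leverage scores are $\ell_j=\|e_j^TV\|_2$, and the coherence is $c_k=\max_j\ell_j\ge\sqrt{k/n}$. All probabilities refer to the selection rule, with $A$ and $\widehat{\mathcal V}_k$ held fixed.

Our error bounds come from constructing left inverses of $V$ supported on $J$, by the following standard argument.

**Lemma 2.1.** *Suppose that $Y\in\mathbb R^{k\times n}$ satisfies $YV=I$ and has zero columns outside $J$. Then*
$$\sec\varphi_{\max}\le\|Y\|_2\qquad\text{and}\qquad\|E\|_F^2\le\|\Sigma_\perp\|_F^2+\|YR^T\|_F^2 .$$

*Proof.* For $x\in\mathcal V_k$ we have $\|x\|_2=\|Yx\|_2\le\|Y\|_2\|x_J\|_2$. The columns of $AY^TV^T$ lie in the range of $A_{:,J}$, and $A-AY^TV^T=R-RY^TV^T$. The two terms on the right have orthogonal row spaces. ∎

*Volume sampling* from $\widehat{\mathcal V}_k$ draws a set $J$ of $k$ indices with probability $\det(\widehat V_J)^2$ [6]. This is the determinantal process with kernel $\widehat P$, meaning that $\mathbb P(T\subseteq J)=\det\widehat P_{T,T}$ for every index set $T$ [15]. We need two of its moments. These formulas are known [5, 17], and we include a proof that does not assume general position.

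**Lemma 2.2.** *Let $J$ be volume sampled from $\widehat{\mathcal V}_k$, and let $T$ be a uniformly random $t$-element subset of $J$, where $0\le t\le k$. Put $Z=(\widehat V_T)^\dagger S_T$, with $Z=0$ if $t=0$. Then*
$$\mathbb E Z=\frac tk\widehat V^T\qquad\text{and}\qquad\mathbb E\,Z^TZ\preceq\frac tk\widehat P+\frac t{k-t+1}(I-\widehat P).$$

*Proof.* See Appendix A.1.

Earlier work treats an inexact subspace in three main ways. The first is deterministic perturbation theory, as in [1] and in Saibaba's analysis of randomized DEIM [18].

The second compares $E$ with the residual $A(I-\widehat P)$ of the estimate [3, 7]. The closest result of this kind is due to Cortinovis and Kressner [3], whose adaptive randomized pivoting is one round of volume sampling; see also [2] for exact subspaces. It satisfies

$$\mathbb E\|E\|_F^2\le(k+1)\|A(I-\widehat P)\|_F^2 .$$

This bound is well suited to the randomized SVD, which produces a small residual. If only the angle is known, however, the residual can be as large as $\|AP\|_F\sin\theta_{\max}$ even when $\Sigma_\perp=0$.

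The third is leverage score sampling with approximate probabilities [8]. Its analysis requires the estimated scores to be at least a fixed multiple of the true ones. No positive bound on $\theta_{\max}$ ensures this.

We are not aware of an earlier determination of the optimal success probability under an angle constraint.

## 3. The Repeated Volume Sampling Algorithm

The optimal rule takes a union of independent volume samples and trims the last one at random. We call it RVS.

> **Algorithm 3.1. Repeated Volume Sampling (RVS)**
>
> 1. $m\leftarrow\lceil s/k\rceil$ and $a\leftarrow s-(m-1)k$.
> 2. $J_1,\dots,J_m\leftarrow$ independent volume samples from $\widehat{\mathcal V}_k$.
> 3. $J_m'\leftarrow$ a uniformly random $a$-element subset of $J_m$.
> 4. **return** $J=J_1\cup\dots\cup J_{m-1}\cup J_m'$.

Each round costs $O(nk^2)$ operations [3, 13], the same order as a pivoted QR factorization of $\widehat V^T$. The algorithm does not need to know $\theta$. For $s=k$ it coincides with the method of [3].

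## 4. Lower Bounds for Arbitrary Selection Rules

A skeleton that is not full rank can give an arbitrarily poor approximation. Suppose that a unit vector $x\in\mathcal V_k$ vanishes on $J$, and take $A=P+\tau(I-P)$ with $0<\tau<1$. Then $x^TA_{:,J}=0$, so $\|E\|_2\ge\|x^TA\|_2=1$, while $\|\Sigma_\perp\|_2=\tau$. Since $\tau$ is arbitrary, each result in this section also limits the probability of meeting any fixed relative error bound.

### 4.1. Deterministic Rules

We first record why no deterministic pivoting strategy can remove the dependence on $n$ from the range of (1.1).

**Proposition 4.1.** *Let $k\le s<n$. There is an estimate $\widehat{\mathcal V}_k$ such that every $J$ with $|J|\le s$ fails to be full rank for some $\mathcal V_k$ with*
$$\sin^2\theta_{\max}\le\frac{s-k+1}{n-k+1}.$$

*Proof.* Let $B=\{k,\dots,n\}$, and let $\widehat{\mathcal V}_k$ be spanned by $e_1,\dots,e_{k-1}$ and the indicator vector $\mathbf 1_B$. If $J$ omits one of the first $k-1$ indices, take $\mathcal V_k=\widehat{\mathcal V}_k$. Otherwise $|J\cap B|\le s-k+1$, and we replace $\mathbf 1_B$ by $\mathbf 1_{B\setminus J}$. ∎

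### 4.2. Randomized Rules

Against a randomized rule, the true subspace must be fixed before $J$ is drawn. We use the block subspace familiar from coupon-collector lower bounds [19], and hide a random set of useless indices in each block.

**Theorem 4.2.** *Let $s\ge k$, $N=\lfloor n/k\rfloor$, and $\vartheta_1,\dots,\vartheta_k\in[0,\pi/2)$. There is an estimate $\widehat{\mathcal V}_k$ of coherence $N^{-1/2}$ with the following property. For every rule with budget $s$, there is a subspace $\mathcal V_k$ whose principal angles, suitably ordered, satisfy $\theta_i\le\vartheta_i$, and for which*
$$\mathbb P(J\text{ is full rank})\le\max_h\prod_{i=1}^k\left(1-\sin^{2h_i}\vartheta_i\right)+\frac{s^2}N .$$
*The maximum is over nonnegative integers with $\sum_ih_i\le s$, with the convention $0^0=1$. It equals $p^*(k,s,\theta)$ if every $\vartheta_i=\theta$, and it equals $\prod_i\cos^2\vartheta_i$ if $s=k$.*

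*Proof.* See Appendix A.2.

To interpret $p^*$, put $L=\lfloor s/k\rfloor$. Its definition gives

$$1-k\sin^{2L}\theta\ \le\ p^*(k,s,\theta)\ \le\ \exp\!\big(-((L+1)k-s)\sin^{2L}\theta\big).$$

Extra columns thus pay off in whole multiples of $k$. With $s\approx1.1k$, or even $s\approx1.9k$, the tolerable angle is still of order $k^{-1/2}$. For fixed $\theta\in(0,\pi/2)$ and $k\to\infty$, the value of $p^*$ changes from $0$ to $1$ at

$$s=(1+o(1))\,\frac{k\log k}{\log\csc^2\theta}.\tag{4.1}$$

### 4.3. Row-Wise Errors

The second perturbation bound in [1] uses the row-wise distance

$$d_{\rm row}(\mathcal V_k,\widehat{\mathcal V}_k)=\min_{Q\text{ orthogonal}}\ \max_j\|e_j^T(V-\widehat VQ)\|_2 .$$

The motivation is that errors spread evenly over an incoherent subspace might be harmless even when $\theta_{\max}$ is large.

This fails in the worst case. Take $s=k$ and all $\vartheta_i=\pi/4$ in the construction for Theorem 4.2. Both subspaces then have coherence at most $\sqrt{2/N}$, and every entry of $P-\widehat P$ has magnitude at most $1/N$. Yet no rule can guarantee success with probability above $2^{-k}+k^2/N$. The next theorem locates the row-wise error at which failure begins.

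**Theorem 4.3.** *Let $s=k$, $\mu>0$, and $\nu=n\mu^2$.*

1. *If $d_{\rm row}\le\mu$, then RVS fails to return a full-rank skeleton with probability at most $\nu$.*

2. *Suppose that $k+1$ divides $n$ and $\mu\ge(kn)^{-1/2}$. For every rule, there are subspaces with $d_{\rm row}\le\mu$, both of coherence at most $\sqrt{(k+1)/n}$, on which it fails with probability at least*
$$\frac1{k+1}\left\lfloor\frac{(k+1)\nu}{1+\nu}\right\rfloor>0 .$$

*Proof.* See Appendix A.3.

Under the divisibility assumption, every deterministic rule can therefore fail at $\mu=(kn)^{-1/2}$. Randomized rules tolerate $\mu$ of order $n^{-1/2}$ and no more. When $\nu\to0$ and $k\nu\to\infty$, the optimal failure probability is $(1+o(1))\,n\mu^2$.

## 5. Analysis of RVS

We now show that the block example is the worst case among all pairs of subspaces. In that example, the $k$ directions fail independently because they have disjoint supports. General subspaces have no such decomposition, but an equivalent independence appears in the exterior algebra.

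### 5.1. A Single Round

Fix positive weights $\rho_1,\dots,\rho_n$ with $\sum_i\rho_i^2=1$, and write $\|x\|_J^2=\sum_{i\in J}x_i^2/\rho_i^2$. The weights are used only in the analysis. For a subspace $\mathcal N\subseteq\mathbb R^n$ and $\varepsilon\ge0$, define

$$\operatorname{null}_\varepsilon(\mathcal N,J)=\max\{\dim\mathcal M:\ \mathcal M\subseteq\mathcal N\text{ a subspace},\ \|x\|_J\le\varepsilon\|x\|_2\text{ on }\mathcal M\}.$$

For $\varepsilon=0$, this is the rank lost by restricting $\mathcal N$ to $J$.

**Theorem 5.1.** *Let $\mathcal N$ have dimension $d\le k$ and principal angles $\vartheta_1,\dots,\vartheta_d$ with $\widehat{\mathcal V}_k$. Let $H$ be a sum of independent Bernoulli variables with means $\sin^2\vartheta_1,\dots,\sin^2\vartheta_d$. If $J$ is volume sampled from $\widehat{\mathcal V}_k$, then for every integer $j$ and every $\varepsilon\ge0$,*
$$\mathbb P\big(\operatorname{null}_\varepsilon(\mathcal N,J)\ge j\big)\le\mathbb P(H\ge j)+4k\varepsilon .$$

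*Proof.* See Appendix A.4.

At $\varepsilon=0$, the block example gives equality for every $j$. Taking $\mathcal N=\mathcal V_k$ and $j=1$ shows that one round is full rank with probability at least $\prod_i\cos^2\theta_i$.

That special case also follows from a standard fact: squaring the coordinates of two nearby unit vectors gives nearby probability distributions [16, Chapter 9]. The same fact gives the following bounds for $s=k$.

**Proposition 5.2.** *Let $J$ be volume sampled from $\widehat{\mathcal V}_k$, and let $0<\delta<1$. With probability at least $\prod_i\cos^2\theta_i-\delta$,*
$$\sec^2\varphi_{\max}\le1+\frac{2k(n-k)}{\delta^2}\qquad\text{and}\qquad\|E\|_F^2\le\left(1+\frac{2k}{\delta^2}\right)\|\Sigma_\perp\|_F^2 .$$

*Proof.* See Appendix A.5.

When $\sum_i\sin^2\theta_i$ is large, the product of cosines is exponentially small and Proposition 5.2 says little. Theorem 5.1 remains useful because it controls how much rank is missing.

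### 5.2. Attaining the Lower Bound

The vectors missed by one round form a subspace of $\mathcal V_k$, which is again within angle $\theta$ of $\widehat{\mathcal V}_k$. We can therefore apply Theorem 5.1 to it in the next round.

**Theorem 5.3.** *Let $s\ge k$, $\theta_{\max}\le\theta<\pi/2$, and $0<\delta<1$. Put $m=\lceil s/k\rceil$ and $K=(8mk^2/\delta)^m$. With probability at least $p^*(k,s,\theta)-\delta$, RVS satisfies*
$$\sec\varphi_{\max}\le K\sqrt n\qquad\text{and}\qquad\|E\|_F^2\le(1+sK^2)\|\Sigma_\perp\|_F^2 .$$
*In particular, letting $\delta\to0$, its output is full rank with probability at least $p^*(k,s,\theta)$.*

*Proof.* See Appendix A.6.

For example, let $k=100$. With budgets $s=100$, $200$, and $300$, RVS is full rank with probability at least $1/2$ for angles up to $4.7^\circ$, $16.7^\circ$, and $25.8^\circ$, respectively. For $n=10^6$, every deterministic rule with one of these budgets fails at some angle below $1^\circ$.

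### 5.3. An Error Bound Independent of the Rank

The factor $K$ is polynomial in $k$ only when the number of rounds is bounded. At a fixed angle, (4.1) requires about $\log k$ rounds. A different argument gives a much smaller error in this regime, at the cost of a constant factor in the budget.

**Theorem 5.4.** *Let $\theta_{\max}\le\theta$ with $0<\theta<\pi/2$, and let $0<\delta<1$. Run RVS with $s=mk$, where*
$$m\ge\frac{4\log(12k/\delta)}{\log\csc^2\theta}.$$
*Put $M=192/(\delta\sin\theta\cos^2\theta)$. With probability at least $1-\delta$,*
$$\sec^2\varphi_{\max}\le Mn\qquad\text{and}\qquad\|E\|_F^2\le(1+M)\|\Sigma_\perp\|_F^2 .$$

*Proof.* See Appendix A.7.

For fixed $\theta$ and $\delta$, this budget is asymptotically four times (4.1). The proof builds a left inverse by an iteration that reads rows of $V$ but moves along rows of $\widehat V$. This idea is related to the randomized Kaczmarz method with a mismatched adjoint [14] and to sketch-and-project methods [9].

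## 6. Conclusions

We have found, in the limit of large $n$, the best probability with which a skeleton chosen from an inexact singular subspace can be guaranteed to have full rank. Repeated volume sampling attains it, and comes arbitrarily close to it with Frobenius error ratios that do not depend on $n$ or on the spectrum. Incoherence and small entrywise errors do not prevent failure. An explanation of the robustness of RGKS beyond these limits must therefore use further properties of the randomized SVD.

Two questions remain open. We do not know whether an error ratio polynomial in $k$ is achievable at the exact threshold (4.1), without the factor of four. We have also not determined the row-wise tolerance when $s>k$.

## Appendix A. Proofs

### A.1. Proof of the Moment Formulas

We prove Lemma 2.2 for $t\ge1$, the case $t=0$ being trivial. A given $t$-set $T$ has probability $\det(\widehat P_{T,T})/\binom kt$. When this is positive,

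$$Z=\widehat V^TS_T^T(\widehat P_{T,T})^{-1}S_T\qquad\text{and}\qquad Z^TZ=S_T^T(\widehat P_{T,T})^{-1}S_T .$$

We claim that

$$\sum_{|T|=t}S_T^T\operatorname{adj}(\widehat P_{T,T})S_T=\binom{k-1}{t-1}\widehat P+\binom k{t-1}(I-\widehat P).\tag{A.1}$$

The left side is the gradient at $\widehat P$ of the sum of all principal $t\times t$ minors. That function is invariant under orthogonal conjugation. It therefore suffices to check (A.1) for $\widehat P=\operatorname{diag}(I_k,0)$, where it follows by counting subsets.

A term of (A.1) with singular $\widehat P_{T,T}$ is positive semidefinite. It is also annihilated by $\widehat V^T$, because $\widehat V_T\widehat V_T^T\operatorname{adj}(\widehat P_{T,T})=0$ implies $\widehat V_T^T\operatorname{adj}(\widehat P_{T,T})=0$. Dropping these terms and dividing by $\binom kt$ gives both formulas. ∎

### A.2. Proof of the Principal Angle Lower Bound

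To prove Theorem 4.2, fix disjoint blocks $B_1,\dots,B_k$ of $N$ indices each, and let $\widehat{\mathcal V}_k$ be spanned by their indicator vectors. Put $\eta_i=\sin^2\vartheta_i$ and $z_i=\lfloor\eta_iN\rfloor<N$.

Independently for each $i$, delete a uniformly random set of $z_i$ indices from $B_i$. Let $\mathcal V_k$ be spanned by the indicators of the reduced blocks. The supports are disjoint, so the principal angles satisfy $\sin^2\theta_i=z_i/N\le\eta_i$.

Fix $J$ with $|J|\le s$, and put $h_i=|J\cap B_i|$. The skeleton is full rank exactly when it contains a surviving index from every block. All of its indices in $B_i$ are deleted with probability

$$\prod_{u=0}^{h_i-1}\frac{(z_i-u)_+}{N-u}\ \ge\ \left(\eta_i-\frac{h_i}N\right)_+^{h_i}\ \ge\ \eta_i^{h_i}-\frac{h_i^2}N .$$

By independence, and by comparing two products of numbers in $[0,1]$ one factor at a time, $J$ is full rank with probability at most

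$$\prod_i(1-\eta_i^{h_i})+\sum_i\frac{h_i^2}N\ \le\ \prod_i(1-\eta_i^{h_i})+\frac{s^2}N .$$

The output of the rule is independent of the deletions. Averaging over that output shows that some fixed choice of deletions satisfies the stated bound.

If every $\eta_i=\eta$, then $h\mapsto\log(1-\eta^h)$ is nondecreasing and concave for $h\ge1$, and the product vanishes if any $h_i=0$. The balanced allocation is therefore optimal. If $s=k$, the only allocation with a nonzero product has every $h_i=1$. ∎

### A.3. Proof of the Row-Wise Bounds

For part 1 of Theorem 4.3, choose bases whose corresponding rows differ by at most $\mu$. Then

$$\sum_i\sin^2\theta_i=\|(I-\widehat P)(V-\widehat V)\|_F^2\le n\mu^2 .$$

By Theorem 5.1 with $\varepsilon=0$ and $j=1$, the failure probability is at most $\mathbb P(H\ge1)\le\mathbb EH\le n\mu^2$.

For part 2, put $z=\lfloor(k+1)\nu/(1+\nu)\rfloor$. Since $\nu\ge1/k$, we have $1\le z\le k$. Define $\theta\in(0,\pi/2)$ by $\sin^2\theta=z/(k+1)$, so that $\tan^2\theta\le\nu$.

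Split the indices into $k+1$ equal groups, and let $\mathcal G$ be the space of vectors that are constant on each group. Mark $z$ groups uniformly at random. Let $\widehat u=\mathbf 1/\sqrt n$, and let $u$ be the normalized indicator of the unmarked groups. Then $u^T\widehat u=\cos\theta$, and the nonzero entries of $u$ equal $1/(\sqrt n\cos\theta)$. Set

$$\widehat{\mathcal V}_k=\mathcal G\cap\widehat u^\perp,\qquad\mathcal V_k=\mathcal G\cap u^\perp .$$

Both subspaces lie in $\mathcal G$, whose coherence is $\sqrt{(k+1)/n}$.

Complete an orthonormal basis of their $(k-1)$-dimensional intersection with the respective unit vectors

$$\widehat w=\frac{u-\widehat u\cos\theta}{\sin\theta},\qquad w=\frac{u\cos\theta-\widehat u}{\sin\theta}.$$

Their difference is $(u+\widehat u)(1-\cos\theta)/\sin\theta$, whose largest entry is $\tan\theta/\sqrt n\le\mu$. Hence $d_{\rm row}\le\mu$.

Any set of at most $k$ indices misses some group. If that group is marked, its indicator belongs to $\mathcal V_k$ and vanishes on $J$. This happens with probability at least $z/(k+1)$. The estimate does not depend on the marking, so averaging gives a fixed marking with at least this failure probability. ∎

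### A.4. Proof of the Rank Domination Bound

We prove Theorem 5.1 using the exterior algebra description of determinantal processes [15]. We may assume $1\le j\le d$ and $k\varepsilon\le1/4$, since the claim is otherwise trivial.

The space $\Lambda^k\mathbb R^n$ has an orthonormal basis $\{e_J\}_{|J|=k}$. The wedge product of the columns of $W\in\mathbb R^{n\times k}$ is $\sum_J\det(W_J)e_J$. Let $\xi$ be the wedge product of the columns of $\widehat V$. It is a unit vector, and volume sampling selects $J$ with probability $\xi_J^2$.

**Step 1: an orthogonal decomposition.** The splitting $\mathbb R^n=\mathcal N\oplus\mathcal N^\perp$ gives the orthogonal sum

$$\Lambda^k\mathbb R^n=\bigoplus_{h=0}^d\mathcal F_h,\qquad\mathcal F_h=\Lambda^{d-h}\mathcal N\wedge\Lambda^{k-d+h}\mathcal N^\perp .$$

Choose the basis $\widehat v_1,\dots,\widehat v_k$ to consist of principal vectors, which changes $\xi$ by at most a sign. Write $\widehat v_i=a_i+b_i$ with $a_i\in\mathcal N$ and $b_i\in\mathcal N^\perp$. All of the vectors $a_i,b_i$ are mutually orthogonal. For $i\le d$, their norms are $\cos\vartheta_i$ and $\sin\vartheta_i$. For $i>d$, their norms are $0$ and $1$.

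Expanding $\xi=\bigwedge_i(a_i+b_i)$ gives mutually orthogonal terms. A term lies in $\mathcal F_h$ when it uses $b_i$ for exactly $h$ of the indices $i\le d$. The component of $\xi$ in $\mathcal F_h$ therefore has squared norm $\mathbb P(H=h)$. (For a coordinate subspace $\mathcal N$, this is the familiar Bernoulli law for the number of sampled points in a set [13].)

Let $\psi$ be the component of $\xi$ in $\bigoplus_{h<j}\mathcal F_h$. Then

$$\|\psi\|\le1\qquad\text{and}\qquad\|\xi-\psi\|^2=\mathbb P(H\ge j).\tag{A.2}$$

Now suppose that the columns of $W$ are orthogonal to some $j$-dimensional subspace of $\mathcal N$. Their components in $\mathcal N$ span at most $d-j$ dimensions, so their wedge product lies in $\bigoplus_{h\ge j}\mathcal F_h$. Thus

$$\sum_{J'}\det(W_{J'})\,\psi_{J'}=0.\tag{A.3}$$

**Step 2: $\psi$ is small on bad skeletons.** Let $\mathcal B$ be the family of $k$-sets $J$ with $\operatorname{null}_\varepsilon(\mathcal N,J)\ge j$. If $\varepsilon=0$, then (A.3) with $W=S_J^T$ shows that $\psi_J=0$ for each $J\in\mathcal B$. For general $\varepsilon$ we perturb this choice of $W$.

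Fix $J\in\mathcal B$, and put $D=\operatorname{diag}(\rho_i:i\in J)$. There is a matrix $U\in\mathbb R^{n\times j}$, with orthonormal columns in $\mathcal N$, such that $\|D^{-1}U_J\|_2\le\varepsilon$. Since $\rho_i\le1$, we have $\|U_J\|_2\le\varepsilon$. Hence $U_{J^c}$ has full column rank, with smallest singular value at least $\sqrt{1-\varepsilon^2}$. Define

$$G=-(U_{J^c}^T)^\dagger U_J^TD^{-1},\qquad\text{so that}\qquad\|G\|_F\le g:=\frac{\varepsilon\sqrt k}{\sqrt{1-\varepsilon^2}} .$$

Let $W$ have blocks $W_J=I$ and $W_{J^c}=GD$. Then $U^TW=0$, so (A.3) applies. For each $k$-set $J'\neq J$,

$$|\det W_{J'}|=|\det G_{J'\setminus J,\,J\setminus J'}|\prod_{i\in J\setminus J'}\rho_i .$$

The sum of the squared $t\times t$ minors of $G$ is the $t$th elementary symmetric function of its squared singular values, and is at most $g^{2t}/t!$. Group the terms of (A.3) by $t=|J\setminus J'|$ and apply the Cauchy-Schwarz inequality to each group. This gives

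$$|\psi_J|\le\sum_{t\ge1}\frac{g^t}{\sqrt{t!}}\sqrt{\Gamma_t(J)},\qquad\Gamma_t(J)=\sum_{J':\,|J\setminus J'|=t}\psi_{J'}^2\prod_{i\in J\setminus J'}\rho_i^2 .$$

The right side no longer depends on $U$.

For fixed $J'$, a set $J$ with $|J\setminus J'|=t$ is formed by removing $t$ of its elements and adding $t$ new ones. Therefore

$$\sum_J\Gamma_t(J)\le\|\psi\|^2\binom kt\frac{(\sum_i\rho_i^2)^t}{t!}\le\frac{k^t}{(t!)^2}.$$

By Minkowski's inequality,

$$\Big(\sum_{J\in\mathcal B}\psi_J^2\Big)^{1/2}\le\sum_{t\ge1}\frac{(g\sqrt k)^t}{(t!)^{3/2}}\le e^{g\sqrt k}-1\le2k\varepsilon.\tag{A.4}$$

The last step uses $g\sqrt k\le1.04\,k\varepsilon\le0.26$.

**Step 3: conclusion.** Restrict $\xi=(\xi-\psi)+\psi$ to the coordinates in $\mathcal B$. By (A.2) and (A.4),

$$\sqrt{\mathbb P(J\in\mathcal B)}\le\sqrt{\mathbb P(H\ge j)}+2k\varepsilon .$$

Both square roots are at most one, so $\mathbb P(J\in\mathcal B)-\mathbb P(H\ge j)\le4k\varepsilon$. ∎

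### A.5. Proof of the Single-Round Error Bound

To prove Proposition 5.2, call a $k$-set $J$ *good* if $V_J$ is invertible and $Y=V_J^{-1}S_J$ satisfies

$$\|Y\|_F^2-k\le\frac{2k(n-k)}{\delta^2},\qquad\|YR^T\|_F^2\le\frac{2k}{\delta^2}\|R\|_F^2 .$$

All $k$ singular values of $Y$ are at least one, so $\|Y\|_2^2\le1+(\|Y\|_F^2-k)$. By Lemma 2.1, a good set satisfies both claimed bounds.

Suppose first that $J$ is sampled from $\mathcal V_k$. Lemma 2.2, applied to this subspace with $t=k$, bounds the expectations of the two nonnegative left sides by $k(n-k)$ and $k\|R\|_F^2$. By Markov's inequality, $J$ is good with probability at least $1-\delta^2$.

Let $\zeta$ and $\xi$ be the wedge products of the columns of $V$ and $\widehat V$. The angle $\Theta$ between the lines they span satisfies $\cos\Theta=|\det V^T\widehat V|=\prod_i\cos\theta_i$. Let $\omega$ and $\widehat\omega$ be their respective angles to $\operatorname{span}\{e_J:J\text{ good}\}$. We have shown that $\sin\omega\le\delta$, and the triangle inequality gives $\widehat\omega-\Theta\le\omega$. The probability of a bad set under sampling from $\widehat{\mathcal V}_k$ is therefore

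$$\sin^2\widehat\omega=\sin^2\Theta+\sin(\widehat\omega+\Theta)\sin(\widehat\omega-\Theta)\le\sin^2\Theta+\delta .\qquad∎$$

### A.6. Proof of the Optimal Success Probability

To prove Theorem 5.3, put $\eta=\sin^2\theta$ and $\varepsilon=\delta/(4mk)$, and use the weights

$$\rho_i^2=\frac13\left(\frac1n+\frac{\ell_i^2}k+\frac{\|Re_i\|_2^2}{\|R\|_F^2}\right).$$

If $R=0$, replace the last fraction by $1/n$. For $y\in\mathcal V_k$ we have $|y_i|\le\ell_i\|y\|_2$, so

$$\|y\|_T\le b\,\|y\|_2\quad\text{whenever }|T|\le k,\qquad b:=\sqrt3\,k.\tag{A.5}$$

**Step 1: the success event.** Let $\mathcal N_0=\mathcal V_k$. For $1\le l<m$, diagonalize the quadratic form $\|x\|_{J_l}^2$ on $\mathcal N_{l-1}$. Let $\mathcal N_l$ be the span of the eigenvectors with eigenvalue at most $\varepsilon^2$. Then $d_l:=\dim\mathcal N_l=\operatorname{null}_\varepsilon(\mathcal N_{l-1},J_l)$.

Let $\mathcal E$ be the event that

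$$\|x\|_{J_m'}\ge(\varepsilon/k)\|x\|_2\qquad\text{for all }x\in\mathcal N_{m-1}.$$

**Step 2: its probability.** Every unit vector $x\in\mathcal V_k$ satisfies $\|\widehat Px\|_2\ge\cos\theta$. Hence, for any $d$-dimensional subspace of $\mathcal V_k$, the variable $H$ in Theorem 5.1 is stochastically dominated by $\operatorname{Bin}(d,\eta)$.

Condition on the first $m-1$ rounds, and put $d=d_{m-1}$. If $d=0$, then $\mathcal E$ holds. Otherwise, Theorem 5.1 shows that $\operatorname{null}_\varepsilon(\mathcal N_{m-1},J_m)=0$ with probability at least $(1-\eta)^d-4k\varepsilon$.

In that case, let $B\in\mathbb R^{k\times d}$ represent the map $x\mapsto(x_i/\rho_i)_{i\in J_m}$ in an orthonormal basis of $\mathcal N_{m-1}$. Its smallest singular value exceeds $\varepsilon$. Choose a set $T$ of $d$ rows maximizing $|\det B_T|$. By Cramer's rule, the entries of $BB_T^{-1}$ have magnitude at most one. Thus $\|BB_T^{-1}\|_2\le k$ and $\sigma_{\min}(B_T)\ge\varepsilon/k$.

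The trimmed set $J_m'$ contains $T$ with probability $\binom ad/\binom kd$. The conditional probability of $\mathcal E$ is therefore at least $f_{m-1}(d_{m-1})-4k\varepsilon$, where

$$f_{m-1}(d)=\frac{\binom ad}{\binom kd}(1-\eta)^d .$$

Define $f_{l-1}(d)=\mathbb Ef_l(\operatorname{Bin}(d,\eta))$ for $l=m-1,\dots,1$. Each $f_l$ is nonincreasing with values in $[0,1]$. It is consequently a constant minus a nonnegative combination of the indicators $\mathbf 1\{d\ge j\}$, with total weight at most one. Theorem 5.1 now gives

$$\mathbb E[f_l(d_l)\mid J_1,\dots,J_{l-1}]\ge f_{l-1}(d_{l-1})-4k\varepsilon .$$

Combining the $m$ rounds yields $\mathbb P(\mathcal E)\ge f_0(k)-\delta$. Successive binomial thinnings compose, so

$$
\begin{aligned}
f_0(k)&=\mathbb Ef_{m-1}\big(\operatorname{Bin}(k,\eta^{m-1})\big)\\
&=\sum_{d=0}^a\binom ad\big(\eta^{m-1}(1-\eta)\big)^d(1-\eta^{m-1})^{k-d}\\
&=(1-\eta^{m-1})^{k-a}(1-\eta^m)^a=p^*(k,s,\theta).
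\end{aligned}
$$

**Step 3: the error on $\mathcal E$.** Fix $x\in\mathcal V_k$. Let $x_l$ be its orthogonal projection onto $\mathcal N_l$ for $l<m$, and let $x_m=0$. Put $r_l=\|x-x_l\|_2$, so that $r_0=0$ and $r_m=\|x\|_2$.

For $1\le l<m$, the definition of $\mathcal N_l$ and (A.5) give

$$\varepsilon\|x_{l-1}-x_l\|_2\le\|x_{l-1}\|_{J_l}\le\|x\|_J+b\,r_{l-1}.$$

On $\mathcal E$, the same inequalities hold for $l=m$, with $J_m'$ in place of $J_l$ and $\varepsilon/k$ in place of $\varepsilon$.

Since $r_l\le r_{l-1}+\|x_{l-1}-x_l\|_2$, the quantity $r_l+\|x\|_J/b$ grows by a factor of at most $1+b/\varepsilon$ in each of the first $m-1$ steps. In the last step it grows by at most $k(1+b/\varepsilon)$. Using $1+b/\varepsilon\le8mk^2/\delta$, we obtain

$$\|x\|_2\le\frac kb\left(1+\frac b\varepsilon\right)^m\|x\|_J\le\frac K{\sqrt3}\|x\|_J .$$

With $D=\operatorname{diag}(\rho_i:i\in J)$, this says that $D^{-1}V_J$ has full column rank and $\|(D^{-1}V_J)^\dagger\|_2\le K/\sqrt3$. The choice of weights gives

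$$\|D^{-1}\|_2\le\sqrt{3n},\qquad\|D^{-1}S_JR^T\|_F^2\le3s\|R\|_F^2 .$$

Applying Lemma 2.1 to $Y=(D^{-1}V_J)^\dagger D^{-1}S_J$ proves both bounds. ∎

### A.7. Proof of the Rank-Independent Error Bound

To prove Theorem 5.4, choose the bases so that $C=\widehat V^TV=\operatorname{diag}(\cos\theta_i)$. Put

$$\beta=\frac1{1+\sin\theta},\qquad\alpha=\beta\cos\theta,\qquad\lambda=1-\alpha^2=\frac{2\sin\theta}{1+\sin\theta}\le\sqrt{\sin\theta}.$$

For the analysis only, form $T_l\subseteq J_l$ by keeping each index independently with probability $\beta$, and let $Z_l=\alpha(\widehat V_{T_l})^\dagger S_{T_l}$. For $t\sim\operatorname{Bin}(k,\beta)$,

$$\mathbb E\,\frac t{k-t+1}=\sum_{t=1}^k\binom k{t-1}\beta^t(1-\beta)^{k-t}\le\frac\beta{1-\beta}=\frac1{\sin\theta}.$$

Lemma 2.2 therefore gives

$$\mathbb EZ_l=\alpha\beta\widehat V^T,\qquad\mathbb E\,Z_l^TZ_l\preceq\alpha^2\left(\beta\widehat P+\frac{I-\widehat P}{\sin\theta}\right)\preceq\frac{\alpha^2}{\sin\theta}I.\tag{A.6}$$

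Let $F_l=I-Z_lV$. By (A.6),

$$\mathbb E\,F_l^TF_l\preceq I-2\alpha\beta C+\alpha^2\left(\beta C^2+\frac{I-C^2}{\sin\theta}\right).$$

The right side is diagonal. Because $\beta\le1/\sin\theta$, its $i$th entry is a decreasing function of $\cos\theta_i$. At $\cos\theta_i=\cos\theta$, this entry equals $1-2\alpha^2+\alpha^2=\lambda$. Thus $\mathbb E\,F_l^TF_l\preceq\lambda I$.

Define

$$F=F_m\cdots F_1,\qquad Z=\sum_{l=1}^mF_m\cdots F_{l+1}Z_l .$$

The columns of $Z$ vanish outside $J$, and telescoping gives $ZV=I-F$. By independence of the rounds and the assumption on $m$,

$$\mathbb E\|F\|_F^2\le k\lambda^m\le\delta/12 .$$

For any fixed matrix $B$ with $n$ rows, independence, (A.6), and Minkowski's inequality give

$$\big(\mathbb E\|ZB\|_F^2\big)^{1/2}\le\frac{\alpha\|B\|_F}{\sqrt{\sin\theta}}\sum_{i\ge0}\lambda^{i/2}\le\frac{2\|B\|_F}{\alpha\sqrt{\sin\theta}}\le\frac{4\|B\|_F}{\cos\theta\sqrt{\sin\theta}} .$$

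Here we used $(1-\sqrt\lambda)^{-1}\le2/\alpha^2$ and $\alpha\ge\frac12\cos\theta$.

Apply Markov's inequality three times, each with failure probability $\delta/3$. With probability at least $1-\delta$,

$$\|F\|_2\le\frac12,\qquad\|Z\|_F^2\le\frac{Mn}4,\qquad\|ZR^T\|_F^2\le\frac M4\|R\|_F^2 .$$

On this event, $Y=(I-F)^{-1}Z$ satisfies $YV=I$, $\|Y\|_2^2\le Mn$, and $\|YR^T\|_F^2\le M\|R\|_F^2$. Lemma 2.1 completes the proof. ∎
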